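# THE IMPLIED OBJECTIVE FUNCTIONS OF LINEAR MULTI-LEVEL PROGRAMS OF POLYNOMIAL SIZE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear multi-level program presents its policy maker with a piecewise linear function of the policy variables. We determine which functions arise from programs of polynomial size, for every fixed number $k\ge3$ of levels, and for two levels when prices are instruments. Programs are bounded and rational, ties are resolved optimistically, and variable prices enter only the lowest objective. The functions are those with coefficients of polynomial length that can be evaluated in polynomial time with polynomial advice and a $\Sigma^p_{k-2}$ oracle, subject to a condition on shape. Upper semicontinuity is required with two levels, and with three levels without prices. Two-level programs using prices alone also require piecewise constancy. In all other cases the shape is unrestricted.

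## 1. INTRODUCTION

This paper asks what behavior a linear multi-level program of moderate size can represent. Section 2 describes the geometry of the problem and states the characterization. Section 3 gives the principles of the construction, Section 4 its steps, and Section 5 its verification and consequences. Section 6 contains a numerical example and Section 7 concludes.

Candler and Townsley [4] solve the two-level problem in which policy shifts the resources available to an inner decision maker. They note that the policy maker is in effect maximizing a piecewise linear *implied objective function*, which need not be convex. They also describe three problems which they do not treat:

i) hierarchies with more than two levels;

ii) policies which act through prices, regarded as a "dual" of their problem;

iii) policies which act through prices and resources together.

They assume that the inner decision maker has no ties. In these three problems ties are essential, since the implied objective jumps only where some decision maker is indifferent.

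Adapting their terms, we call a program *narrow* if its objectives are fixed, and *wide* if higher levels may also set the prices faced by the lowest level. A *pure price* program uses prices alone. Throughout, the number of levels is fixed, programs are bounded and rational, and ties are resolved in favor of the higher levels.

Theorems 1 and 2 show that a family of functions has programs of polynomial size, of a type listed in Table 1, **if and only if** three conditions hold:

- Its linear pieces and their boundaries have coefficients of polynomial length. There may be exponentially many pieces.
- It can be evaluated in polynomial time from a description of polynomial length, with the listed oracle.
- It has the listed shape.

**Table 1: Implied Objective Functions**

| Program | Shape | Oracle |
|---|---|---|
| 2 levels, pure price | upper semicontinuous, piecewise constant | none |
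| 2 levels, wide | upper semicontinuous | none |
| 3 levels, narrow | upper semicontinuous | NP |
| 3 levels, wide | unrestricted | NP |
| $k\ge4$ levels, narrow or wide | unrestricted | $\Sigma^p_{k-2}$ |

The representation is exact at every real policy setting, including the jumps. It follows that these price instruments can always be replaced by resource instruments, with no added level, precisely when $k\ge4$. Theorem 3, in Appendix II, characterizes the sets of attainable impacts for $k\ge3$. These are the sets whose boundary [4] calls the policy frontier.

Earlier work is of three kinds. Jeroslow [9] and Sugishita and Carvalho [16] relate optimal values of multi-level programs to the polynomial hierarchy. Theorem 1 is of this familiar kind; the new result is its converse. Representation theorems for two levels appear in [1], [3] and [7], but they do not bound the size of the program by the cost of evaluating the function.

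The closest work concerns differences of two linear programs [2], [8], [17]. In particular, [17] passes from efficient optimization over a polytope, such as the matching polytope, to a small $(\max,+,-)$ circuit for its support function. These results concern continuous functions and bear on the narrow two-level problem, for which we prove only necessary conditions. They do not produce jumps, prescribed behavior at ties, or further levels.

We borrow the passage from networks to linear programs (compare [8]), Jeroslow's encoding of quantifiers, Krentel's encoding of oracle answers [11], and the encoding of many bits in one variable [15]. Appendix I rests on the decomposition of Frank and Tardos [6]. Point location was used to connect real and Boolean complexity in [5]. Like [17], Appendix I makes a discrete algorithm exact on real inputs, and we claim no priority for devices the two constructions may share.

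## 2. GEOMETRY OF THE LINEAR MULTI-LEVEL PROGRAMMING PROBLEM

### 2.1 Problem Definition

Let $z=(x_1,\dots,x_k)$ range over a rational polytope $Z$, common to all levels. Level $j$ controls $x_j$ and has objective $g_j$. Put $S_0=Z$ and

$$S_j=\{z\in S_{j-1}: g_j(z)\ge g_j(z')\text{ for all }z'\in S_{j-1}\text{ with }x'_i=x_i\ (i>j)\}.\tag{1}$$

**P1** – Maximize $g_k$ over $S_{k-1}$.

Write $x=x_k$ for the policy vector. Except in Appendix II, we assume that $S_{k-1}$ projects onto $X=[0,1]^n$. The implied objective is

$$f(x)=\sup\{g_k(z):z\in S_{k-1},\ x_k=x\}.\tag{2}$$

In a narrow program every $g_j$ is linear. In a wide program $g_1=c\cdot x_1$, where $c$ is an affine function of $(x_2,\dots,x_k)$, and the other objectives are linear. A pure price program is a wide two-level program in which $Z=Z_1\times X$ and $g_2$ depends only on $x_1$.

*Size* means binary encoding length. We write $\Sigma_j,\Pi_j$ for the classes of the polynomial hierarchy, with $\Sigma_0=\Pi_0=\mathrm P$.

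### 2.2 Two Definitions

**Height.** Put $d=n+1$ and $\hat x=(1,x)$. For an integer $K\ge1$, let $\mathcal H=\{h\in\mathbb Z^d:\|h\|_\infty\le K\}$. The *cell* of $x$ consists of the points at which every $h\in\mathcal H$ has the same sign as at $\hat x$, zero counting as a sign. A set has *height $K$* if it is a union of cells.

A function on $X$ has height $K$ if on each cell it equals some $a\cdot\hat x/q$, with $a\in\mathcal H$ and $q\in\{1,\dots,K\}$. Continuity is not required. A height is *short* if its logarithm is polynomial in the size of the data.

**Network.** A network is a list of gates $y_i=\max(\ell_i,\ell_i')$, where $\ell_i,\ell'_i$ are rational affine functions of the inputs and of earlier gates. Networks can form sums, minima and absolute values. Three networks are used repeatedly.

- A Boolean circuit is run *at scale* $s\ge0$ by storing bits as $0$ or $s$, with AND as minimum and NOT as $b\mapsto s-b$. At scale 1, an output maps the unit cube into $[0,1]$ and is 1-Lipschitz for the maximum norm, hence for the 1-norm.
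- The function $\operatorname{fr}(y)=\sum_l\min(y_l,1-y_l)$ is the 1-norm distance from a point of the cube to a nearest vertex.
- A curve $\gamma:[0,1]\to[0,1]^m$ is defined by $v_1=\xi$, $v_{l+1}=3\min(v_l,1-v_l)$ and $\gamma_l(\xi)=\min(1,\max(0,3v_l-1))$. The recursion maps each of $[0,\frac13]$ and $[\frac23,1]$ onto $[0,1]$, so $\gamma$ visits every vertex.

### 2.3 Related L.P. Problems

Take a network with $m$ gates and coefficients bounded in absolute value by $\Lambda\ge1$. Put $\varepsilon=1/(4\Lambda+1)$. For a given input, let $y^*$ be the true gate values.

**P2** – Minimize $\sum_i\varepsilon^iy_i$ subject to $y_i\ge\ell_i$ and $y_i\ge\ell'_i$ for all $i$.

**Lemma 1.** *Every feasible $y$ satisfies $\sum_i\varepsilon^i(y_i-y_i^*)\ge\frac12\sum_i\varepsilon^i|y_i-y_i^*|$. Thus $y^*$ is the only solution of P2.*

*Proof.* Put $\Delta=y-y^*$. Feasibility gives $\Delta_i\ge-\Lambda\sum_{l<i}|\Delta_l|$, hence $\Delta_i\ge|\Delta_i|-2\Lambda\sum_{l<i}|\Delta_l|$. Multiply by $\varepsilon^i$, sum, and use $\sum_{i>l}\varepsilon^i\le\varepsilon^l/(4\Lambda)$. ∎

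When P2 is part of a multi-level program, we reverse the sign of its objective. We also add bounds of polynomial size on $y$ which $y^*$ satisfies for all inputs in the cube.

Suppose now that the input is $x$ and the last gate has value $\varphi(x)$. Write the restraints of P2 as $Hy\ge b+Ex$ and its cost vector as $c$. Let $c'=(0,\dots,0,\varepsilon^m/2)$.

**P3** – Maximize $\lambda\cdot(b+Ex)$ subject to $\lambda H=c+tc'$, $\lambda\ge0$, $0\le t\le1$.

In P3 the policy vector affects only prices.

**Lemma 2.** *The feasible region of P3 is bounded. Its optimal values of $t$ form the set $\{1\}$, $[0,1]$ or $\{0\}$ according as $\varphi(x)$ is positive, zero or negative.*

*Proof.* Column $i$ expresses the sum of the two multipliers of gate $i$ in terms of $t$ and later multipliers. Boundedness follows by backward induction. By Lemma 1, $y^*$ minimizes $(c+tc')\cdot y$ for each $t\in[0,1]$. By duality, the value of P3 for fixed $t$ is $c\cdot y^*+t\varepsilon^m\varphi(x)/2$. ∎

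### 2.4 Passive Variables

Suppose bounded variables and new restraints are added at level 1. We call the variables *passive* if they occur in no objective except $g_k$, and every point of the old $S_1$ extends to a solution of the new restraints. By induction in (1), each new $S_j$ with $j<k$ consists of all extensions of the points of the old $S_j$.

For $\beta\in[0,1]$ and $|v|\le M$, the *linearized product* of $\beta$ and $v$ is a variable $p$ subject to the usual restraints

$$|p|\le M\beta,\qquad |p-v|\le M(1-\beta).\tag{3}$$

The true product always satisfies (3). It is the only solution when $\beta\in\{0,1\}$.

### 2.5 Necessary and Sufficient Conditions

**Theorem 1.** *Fix $k\ge2$. The implied objective of a narrow or wide $k$-level program has short height. Given the program and a rational $x$, the value $f(x)$ can be computed in polynomial time with a $\Sigma_{k-2}$ oracle. The function has the shape listed in Table 1, and is continuous for a narrow two-level program.*

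*Proof. Height.* A bounded cell is the relative interior of a polytope. Passing between the inequalities and the generators of a polyhedron changes their individual sizes only polynomially [14, Theorem 10.2]. Linear maps carry relative interiors onto relative interiors. Hence a bounded number of projections, products and Boolean operations preserves short height for bounded sets. Such a set, if nonempty, contains a rational point of polynomial size, and the supremum of a rational linear form on it has polynomial size.

Describe $Z$ by inequalities. A point of $Z$ lies in $S_1$ exactly when some set of inequalities is tight there and the price vector lies in the cone of their $x_1$-normals. Thus $S_1$ is a finite union of polytopes of short height. By (1), each $S_j$ has short height, and by (2) so has the graph of $f$. Each cell of this graph is the graph of an affine function, with coefficients of polynomial size, over a set of short height.

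*Evaluation.* Membership in $S_1$ is decided by linear programming. In (1) it suffices to consider $z'$ of polynomial size, so membership in $S_j$ is in $\Pi_{j-1}$.

For $k=2$, two linear programs give $f(x)$. For $k\ge3$, first find the maximum $v$ of $g_{k-1}$ over the points of $S_{k-2}$ above $x$. Then find the supremum of $g_k$ over those with $g_{k-1}=v$. Both numbers have polynomial size, and are found by bisection and continued fractions using $\Sigma_{k-2}$ questions.

*Shape.* If $S_{k-1}$ is compact, then $f$ is upper semicontinuous. This settles the wide two-level case. In a pure price program $f$ takes finitely many values, so it is constant on each cell.

The nonempty fibers of a polytope under a linear map vary in a Lipschitz manner [18]. In a narrow program the optimal value of level 1 is therefore continuous in $(x_2,\dots,x_k)$. So is its optimal face, which is a fiber of $z\mapsto(x_2,\dots,x_k,g_1(z))$. For $k=2$ this makes $f$ continuous. For $k=3$, the feasible set of $x_2$ also varies continuously with $x_3$, and hence so does the fiber of $S_1$ over $x_3$. The maximum of $g_2$ on it is then continuous, so $S_2$ is compact. ∎

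The main result is the converse.

**Theorem 2.** *There is a polynomial $\pi$ with the following property. Fix $k$, a type of program in Table 1, and a polynomial-time algorithm $\mathcal A$ with a $\Sigma_{k-2}$ oracle. Let $f:X\to\mathbb R$ have height $K$ and the listed shape. Let $\sigma$ be a string such that $\mathcal A(\sigma,\zeta)=f(\zeta)$ for all rational $\zeta\in X$ of size at most $\pi(n,\log K)$.*

*Then a program of that type with implied objective $f$ can be constructed from $\sigma,n,K$ in time polynomial in $|\sigma|$, $n$ and $\log K$. The supremum in (2) is attained, and each of levels $2,\dots,k-1$ controls one variable. In the last two rows of the table, $g_k(z)=f(x_k)$ at every point of $S_{k-1}$.*

## 3. PRINCIPLES OF THE CONSTRUCTION

One would like to identify the cell of $x$, compute the piece of $f$ on it, and evaluate that piece. A network cannot name the cell, because its output is continuous. It can, however, send several messages whose strengths fall to zero before their contents change. We call these *probes*.

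**Lemma 3.** *In time polynomial in $n$ and $\log K$ one can build a network with input $x$ and $N=d(d^2+1)$ probes. For every $x\in X$, probe $i$ gives a weight $w_i\in[0,1]$, an error bound $e_i\ge0$, and a vector $B_i$ with entries in $\{0,w_i\}$, such that:*

*(a) If $w_i>0$, then $B_i/w_i$ is a nonzero string encoding a list of at most $d$ rational points. They lie in one cell $C_i$, contained in the closure of the cell of $x$. Some $x'\in C_i$ in the affine hull of the list has $\|x-x'\|_\infty\le e_i$.*

*(b) At least one probe has $w_i>0$ and $e_i=0$.*

The proof is in Appendix I. The polynomial $\pi$ bounds the sizes of the listed points.

Define an algorithm $G$ as follows. Given a list, it evaluates $f$ at the listed points using $\mathcal A$, and prints an interpolating affine function. In the pure price case it prints the constant value. Given the zero string, it prints the constant $dK$, which is at least $\sup|f|$.

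The output has the form $(a^+-a^-)\cdot\hat x/q$, where $q-1$ and the entries of $a^\pm$ are nonnegative $L$-bit integers. In the pure price case only the constant terms are present. Choose $L$ of polynomial magnitude, large enough for these outputs and with $2^L>dK$. Put $M=d2^L$. By clocking and padding, $G$ asks a fixed number of oracle questions and prints a string of this format, whatever its input and whatever answers it receives.

For $w_i>0$, let $A_i$ be the function printed by $G$ on $B_i/w_i$.

**Lemma 4.** *If $w_i>0$ and $e_i=0$, then $A_i(x)=f(x)$. If $f$ is upper semicontinuous, then*

$$f(x)=\min_{i:\,w_i>0}\big(A_i(x)+2Me_i\big).\tag{4}$$

*In the pure price case the terms $2Me_i$ may be omitted.*

*Proof.* Take $x'$ from Lemma 3. Since $f$ is affine on $C_i$, we have $A_i(x')=f(x')$. This proves the first statement.

Let $A$ be the piece of $f$ on the cell of $x$. The point $x'$ is in the closure of that cell, so upper semicontinuity gives $f(x')\ge A(x')$. Both $A$ and $A_i$ are $M$-Lipschitz for the maximum norm. Hence $A_i(x)+2Me_i\ge f(x)$, with no correction needed if both are constant. Lemma 3(b) supplies a probe with equality. ∎

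Formula (4) explains why ties will do no harm. A probe of weight zero leaves the lower levels indifferent about its message. The policy maker can then make that term large, but gains nothing, because another probe holds the minimum at $f(x)$.

With more levels there is a second difficulty. A decision maker who is paid for finding witnesses to oracle questions might misreport the list in order to obtain more profitable questions. We therefore treat each probe separately, and scale both the reward for witnesses and the penalty for misreporting by $w_i$.

## 4. THE CONSTRUCTION

Level 1 receives independent copies of P2 and P3, and maximizes the sum of their objectives. Each probe receives *coefficient bits*, which are variables in $[0,1]$ arranged in the output format of $G$.

**Step 1.** Build the probes. If $k=2$, go to Step 2. Otherwise go to Step 3.

**Step 2.** Append to each probe a circuit for $G$, run at scale $w_i$. For each output $b$ of this circuit, give level 1 a copy of P3 with $\varphi=2b-w_i$. Its variable $t$ is the corresponding coefficient bit. Except in the pure price case, also give level 1 a copy of P2 which computes the $e_i$. Go to Step 6.

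**Step 3.** The oracle language has the form "there is a witness satisfying a $\Pi_{k-3}$ condition". A *transcript* $Y_i$ consists of an input $\beta_i$ for $G$, answers $\alpha_{i1},\alpha_{i2},\dots$, witnesses, and an output. It is *valid* if $G$ prints that output when given these answers, and each answer 1 has a correct witness. The output supplies the coefficient bits of probe $i$.

Let $Y=(Y_1,\dots,Y_N)$ have $m$ bits. The statement that some $Y_i$ is invalid is in $\Sigma_{k-3}$. Construct a Boolean circuit $D_1(\eta_2,\dots,\eta_{k-2},Y)$ so that this statement is $D_{k-2}(Y)$, where $D_j=\exists\eta_j\,\neg D_{j-1}$. Let $\psi_1$ be $D_1$ run at scale 1.

For $j=2,\dots,k-2$, give level $j$ a variable $\xi_j\in[0,1]$, put $\eta_j=\gamma(\xi_j)$, and give it the objective

$$\psi_j=1-\psi_{j-1}-2\operatorname{fr}(\eta_j).\tag{5}$$

**Step 4.** Give level $k-1$ a variable $\xi_{k-1}\in[0,1]$, put $Y=\gamma(\xi_{k-1})$, and give it the objective

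$$\sum_iR_i-(m+1)\psi_{k-2}-(m+3)\operatorname{fr}(Y),\tag{6}$$

where

$$R_i=\sum_{l\ge1}2^{-l}\min(w_i,\alpha_{il})-\sum_l\big|B_{il}-\min(w_i,\beta_{il})\big|.$$

**Step 5.** In the last two rows of Table 1, introduce $t_\varphi\in[0,1]$ for each $\varphi$ among the $w_i$ and $e_i$, and add $\sum t_\varphi$ to the objective of level $k-1$.

- In a wide program, $t_\varphi$ is the variable $t$ of a copy of P3 for $-\varphi$.
- In a narrow program, where $k\ge4$, put $(\eta_2,t)=\gamma(\xi_2)$. The objective of level 2 becomes $\psi_2-\sum\min(t_\varphi,\varphi)$.

For every program with $k\ge3$, give level 1 a copy of P2 which evaluates all the network expressions above from $x$ and the $\xi_j$. The objectives of levels $2,\dots,k-1$ are then linear in the variables of the program.

**Step 6.** For each probe add a passive variable $u_i$ and the equation $qu_i=(a^+-a^-)\cdot\hat x$. Expand $q$ and $a^\pm$ in the coefficient bits and linearize each product by (3). All passive variables are bounded by $\pm M$.

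**Step 7.** In the first three rows of Table 1, let $g_k=\theta$, where $\theta$ is passive and

$$\theta\le u_i+2Me_i\qquad(i=1,\dots,N).\tag{7}$$

Omit $2Me_i$ in the pure price case. In the last two rows, let $g_k=\theta_N$, where

$$\chi_i=t_{e_i}(1-t_{w_i}),\qquad\theta_0=0,\qquad\theta_i=\theta_{i-1}-\chi_i\theta_{i-1}+\chi_iu_i.\tag{8}$$

These variables are also passive, with products linearized by (3).

## 5. REMARKS

### 5.1 Proof of Theorem 2

Every step takes polynomial time and all variables are bounded. Fix a real $x\in X$.

**Steps 1 and 2.** By Lemma 2, the coefficient bits of a probe with $w_i>0$ encode $A_i$ throughout $S_1$. Those of a probe with $w_i=0$ are free, independently of all other bits.

**Step 3.** By Lemma 1, all network expressions take their true values on $S_1$. Put $V_1=\psi_1$. Let $V_j$ be the maximum of $1-V_{j-1}-2\operatorname{fr}(\eta_j)$ over the whole cube of $\eta_j$.

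Each $V_j$ is 1-Lipschitz for the 1-norm in its remaining arguments. Hence moving a fractional $\eta_j$ to a nearest vertex strictly improves the objective. All maximizers are thus vertices, and $\gamma$ reaches them. By induction, for $j\le k-2$:

- $S_j$ has a point over every setting of the higher variables;
- $\psi_j=V_j$ on $S_j$;
- $V_j=D_j$ at 0-1 arguments.

**Step 4.** On $S_{k-2}$, the first two terms of (6) form an $(m+2)$-Lipschitz function of $Y$. So every maximizer is a vertex. The sum $\sum R_i$ varies by at most $m$ over the cube, so every maximizer consists of valid transcripts. Valid transcripts exist for every input, since all answers may be 0.

The problem now separates over the probes. If $w_i>0$, then at a vertex

$$R_i=w_i\Big(\sum_l2^{-l}\alpha_{il}-\|\beta_i-B_i/w_i\|_1\Big).$$

This is negative for a wrong input and nonnegative for the right one. Thus $\beta_i=B_i/w_i$, and the answer string is the lexicographically largest among valid transcripts.

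That string is the true one. At its first departure from the truth, a valid string must say 0 where the truth is 1. Hence the coefficient bits encode $A_i$. If $w_i=0$, every valid transcript is optimal, including one which prints the constant $dK$.

**Step 5.** The added terms do not involve the $\eta_j$ or $Y$. In a wide program, Lemma 2 forces $t_\varphi=0$ when $\varphi>0$ and leaves it free when $\varphi=0$.

In a narrow program, level 2 can maximize $\psi_2$ and make its added term zero at the same time, because $\gamma$ visits every vertex of the product cube. So again $t_\varphi=0$ when $\varphi>0$, and all 0-1 settings of the other $t_\varphi$ remain optimal.

In both cases the analysis of Steps 3 and 4 stands. The intervening levels ignore $t$, and level $k-1$ resolves the tie. Therefore, on $S_{k-1}$, we have $t_\varphi=1$ if $\varphi=0$, and $t_\varphi=0$ otherwise.

**Steps 6 and 7.** Even fractional coefficient bits give $q\ge1$ and $|(a^+-a^-)\cdot\hat x|\le M$. True products, with $\theta=-M$ in (7), therefore extend every point of $S_1$. So these variables are indeed passive. On $S_{k-1}$ we have $u_i=A_i(x)$ whenever $w_i>0$.

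In the first three rows, the policy maker can take $u_i=dK$ simultaneously for all probes of weight zero. The largest attainable $\theta$ is therefore the right side of (4), which is $f(x)$. In the pure price case no restraint of level 1 involves $x$.

In the last two rows, $\chi_i=1$ if $w_i>0$ and $e_i=0$, and $\chi_i=0$ otherwise. At least one probe qualifies. By (8), $\theta_N=u_i$ for the last such probe, and this is $f(x)$ by Lemma 4. ∎

In the last two rows the proof also applies to vector-valued $f$. Let $G$ print one affine function for each component, and repeat Steps 6 and 7.

### 5.2 Consequences

Call two programs *equivalent* if they have the same implied objective.

**Corollary 1.** *For fixed $k\ge4$, every wide $k$-level program can be converted in polynomial time to an equivalent narrow $k$-level program. For $k=2$ and $k=3$, some wide programs have no narrow $k$-level equivalent of any size, but a narrow equivalent with $k+1$ levels can always be built in polynomial time.*

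*Proof.* Apply Theorem 2 to the algorithm of Theorem 1, with the given program as $\sigma$. Section 6 gives the counterexamples. ∎

**Corollary 2.** *For fixed $k\ge4$, all narrow $(k+1)$-level programs have narrow $k$-level equivalents of polynomial size if and only if $\Sigma_{k-1}\subseteq\mathrm P^{\Sigma_{k-2}}/\mathrm{poly}$. All narrow three-level programs have wide two-level equivalents of polynomial size if and only if $\mathrm{NP}\subseteq\mathrm P/\mathrm{poly}$.*

*Proof.* Given the inclusion, let $\sigma$ contain the program and the advice for the polynomially many query lengths needed. Theorem 2 then applies.

Conversely, take a language in $\Sigma_{k-1}$, and let $f$ be the indicator of its words of length $n$, viewed as vertices of $X$. This function is upper semicontinuous and has height 1, so it has a narrow $(k+1)$-level program of polynomial size. By Theorem 1, a small $k$-level equivalent serves as advice. The second statement is the same argument with $k=2$. ∎

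Either inclusion would collapse the polynomial hierarchy, by the Karp–Lipton theorem [10] and its relativization.

**Corollary 3.** *Let the inner decision maker optimize, at prices affine in $x$, over a 0-1 polytope from a class admitting polynomial-time linear optimization. Let the policy maker receive $r(x)\cdot y$ from the response $y$, with $r$ affine, all data rational, and ties resolved optimistically. Then an equivalent wide two-level program can be built in polynomial time. If $r$ is constant, a pure price program suffices.*

*Proof.* Comparisons between two vertices define hyperplanes of short height. Each vertex is optimal on a closed set, so $f$ is upper semicontinuous. One optimization, with prices perturbed slightly towards $r(x)$, evaluates $f$ at a rational point. Apply Theorem 2. ∎

This includes an inner decision maker who chooses a perfect matching in the complete graph on $v$ nodes. Any linear description of that feasible set, even with extra variables, needs $2^{\Omega(v)}$ inequalities [13].

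## 6. NUMERICAL EXAMPLE

Let $n=1$, and let $I(x)$ be 1 at $x=\frac12$ and 0 elsewhere. Consider the inner problem

$$\max\ (1-2x)t_1+(2x-1)t_2\quad\text{subject to}\quad0\le\theta\le t_1\le1,\ \ \theta\le t_2\le1.$$

For $x\ne\frac12$, one of $t_1,t_2$ must vanish. At $x=\frac12$ both are free. With policy objective $\theta$, this pure price program has implied objective $I$. Since $I$ is discontinuous, no narrow two-level program is equivalent.

Insert a middle level with a dummy variable and objective $\theta$, and give the policy maker the objective $-\theta$. The implied objective of this wide three-level program is $-I$. It is not upper semicontinuous, so no narrow three-level program is equivalent.

Four narrow levels suffice, by the device of Step 5. Level 1 maximizes $-2y_1-y_2$ subject to

$$y_1\ge2x-1,\quad y_1\ge1-2x,\quad y_2\ge-t,\quad y_2\ge-y_1,\quad y_1,y_2\le1.$$

Its solution is $y_1=|2x-1|$ and $y_2=-\min(t,y_1)$. Level 2 controls $t\in[0,1]$ and maximizes $y_2$. Level 3 has a dummy variable and maximizes $t$. The policy maker maximizes $-t$.

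**Table 2: Solution of the Four-Level Example**

| $x$ | $y_1$ | $t$ on $S_2$ | $t$ on $S_3$ | $f(x)$ |
|---|---|---|---|---|
| $\ne1/2$ | positive | 0 | 0 | 0 |
| $1/2$ | 0 | $[0,1]$ | 1 | $-1$ |

## 7. CONCLUSION

Levels and prices contribute different things. An added level raises the oracle by one step of the polynomial hierarchy. Prices at the lowest level leave the oracle unchanged, but admit jumps which a narrow program obtains only with one more level. From four levels on, they add nothing.

These results concern what can be modeled. The polynomials are large, and the programs are not proposed for computation. We have not treated prices in intermediate objectives, policies which alter transformation rates, or irrational coefficients.

## Appendix I: Construction of the Probes

We use simultaneous approximation [12, Proposition 1.39]. Given $\rho\in\mathbb Q^d$ and rational $0<\epsilon<1$, one can find in polynomial time $p\in\mathbb Z^d$ and an integer $q$ with

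$$1\le q\le2^{d(d+1)/4}\epsilon^{-d},\qquad\|q\rho-p\|_\infty\le\epsilon.$$

Put

$$\delta=\frac1{4dK},\quad\bar q=2^{d^2}(2/\delta)^d,\quad T=\lceil\log_2(4\bar q/\delta)\rceil,\quad U=2^T(2\bar q)^d,\quad\Gamma=(dU)^{d+1}.$$

The network makes $d^2+1$ independent *runs*, with tolerances $\tau=(4\Gamma^2)^{-\nu}$ for $\nu=1,\dots,d^2+1$. All these numbers have polynomial size, and $\tau\le2^{-T}$. Each run has $d$ stages, and each stage gives one probe.

**One stage.** Start with $r_1=\hat x$ and $w_0=1$, and write $s_j=\|r_j\|_\infty$. In stage $j$, put $s=s_j$. For each coordinate $v_0$ of $r_j$, compute, for $t=0,\dots,T-1$,

$$b_t=\min\big(s,\max(0,v_t/\tau-s)\big),\qquad v_{t+1}=2v_t-2b_t+s.\tag{I.1}$$

The *margin* of this comparison is $\max(0,\ \tau s-v_t,\ v_t-2\tau s)$. Let $w_j$ be the minimum of $w_{j-1}$, $s_j$ and all margins of stage $j$.

Suppose $w_j>0$. Then either $v_t<\tau s$ and $b_t=0$, or $v_t>2\tau s$ and $b_t=s$. Induction gives $-s\le v_t\le(1+2^t\tau)s$. Consequently

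$$\Big|\frac{v_0}s-\sum_{t<T}2^{-t-1}\Big(\frac{2b_t}s-1\Big)\Big|=2^{-T}\frac{|v_T|}s\le2^{1-T}\le\frac\delta{2\bar q}.$$

The $b_t$ thus encode, at scale $s$, a rational vector $\rho$ within $\delta/(2\bar q)$ of $r_j/s$. Run a circuit for simultaneous approximation at scale $s$, with $\epsilon=\delta/2$. It gives the bits of $p_j$ and $q_j$, with

$$1\le q_j\le\bar q,\qquad\|q_jr_j/s_j-p_j\|_\infty\le\delta,\qquad\|p_j\|_\infty\le q_j.\tag{I.2}$$

The last inequality follows from integrality. Now form

$$r_{j+1}=q_jr_j-s_jp_j.$$

This is a network operation. The vector $s_jp_j$ is linear in the stored bits of the positive and negative parts of $p_j$. A bit stored as $b\in\{0,s\}$ multiplies a number $v\in[-s,s]$ through $\max(-b,\min(v,b))$. Put $e_j=s_{j+1}$. When $w_j=0$ the same gates are evaluated, but we use only the facts that $e_j\ge0$ and that all later weights are zero.

**Proof of (a).** Suppose $w_j>0$, so that (I.2) holds for every stage $l\le j$. Then $s_{l+1}\le\delta s_l$. A coordinate of $r_l$ equal to $0$ or $\pm s_l$ becomes zero in $r_{l+1}$, by integrality. Thus each stage creates a new zero coordinate. Also $s_1=1$, so the first coordinate of $p_1$ is $q_1$, while those of $p_2,\dots,p_j$ vanish.

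With $Q_l=q_1\cdots q_l$ and $\lambda_l=s_l/Q_l$, we have

$$\hat x=\lambda_1p_1+\dots+\lambda_lp_l+r_{l+1}/Q_l\qquad(l\le j).\tag{I.3}$$

Call $\mu_1,\dots,\mu_j$ *admissible* if $\mu_1=1/q_1$ and $0<q_{l+1}\mu_{l+1}\le\delta\mu_l$ for $l<j$. For admissible $\mu$ and $h\in\mathcal H$,

$$\Big|\sum_{l'>l}\mu_{l'}\,h\cdot p_{l'}\Big|\le dK\cdot2\delta\mu_l=\mu_l/2.$$

So $h\cdot\sum\mu_lp_l$ has the sign of the first nonzero integer $h\cdot p_l$, and is zero if there is none. All admissible combinations have first coordinate 1, and therefore represent points of one cell $C$.

If $h\cdot p_l$ is that first nonzero integer, then (I.3) and $|h\cdot r_{l+1}|\le s_l/4$ show that $h\cdot\hat x$ has the same sign. Thus every nonzero sign on $C$ agrees with the sign at $x$. Hence $C$ lies in the closure of the cell of $x$.

The weights $\lambda_l$ are admissible. By (I.3), they represent a point $x'\in C$ with $\|x-x'\|_\infty\le e_j$.

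For the list, take the point with $\mu_l=(\delta/2)^{l-1}/Q_l$, and the $j-1$ points obtained by doubling one of $\mu_2,\dots,\mu_j$. All these weights are admissible. The affine hull of the list is $p_1/q_1+\operatorname{span}(p_2,\dots,p_j)$, which contains $\hat x'$.

Finally, replace each stored bit $b$ of $p_1,q_1,\dots,p_j,q_j$ by $\min(w_j,\max(0,b))$. Since $w_j\le s_l$ for $l\le j$, this stores them at scale $w_j$. A circuit at that scale prints the list in a fixed-length code beginning with 1. Its output is $B_j$, which is zero when $w_j=0$.

**Proof of (b).** Consider one run. If $w_d>0$, then $r_{d+1}=0$ and the last probe satisfies (b). Otherwise let $j$ be the first stage with $w_j=0$. If $s_j=0$, then $j\ge2$ and probe $j-1$ satisfies (b).

In the remaining case we say that the run *fails*. A margin in stage $j$ then vanishes. At the first such comparison for the coordinate concerned,

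$$\tau\le v_t/s_j\le2\tau.\tag{I.4}$$

By induction, the coordinates of $r_j$, and hence $s_j$, have the form $h\cdot\hat x$ with $h$ integral and $\|h\|_\infty\le(2\bar q)^{j-1}$. Moreover $v_t=2^tv_0-\kappa s_j$ for an integer $\kappa$ with $|\kappa|<2^t$. Hence both $v_t$ and $s_j$ belong to

$$\Omega=\{|h\cdot\hat x|:h\in\mathbb Z^d,\ \|h\|_\infty\le U\}\setminus\{0\}.$$

This finite set is the same for every run.

Divide $\Omega$ into classes by repeatedly taking the largest remaining element $\omega$ together with all remaining elements of $[\omega/\Gamma,\omega]$. There are at most $d$ classes. Otherwise there are elements $\omega_l=|h_l\cdot\hat x|$, $l=1,\dots,d+1$, with $\omega_{l+1}<\omega_l/\Gamma$. By Cramer's rule, the $h_l$ satisfy a nontrivial integer relation with coefficients at most $d!\,U^d$ in absolute value. The first index $l$ in this relation cannot be $d+1$, since $\omega_{d+1}\ne0$. It therefore gives

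$$\omega_l\le d\cdot d!\,U^d\,\omega_{l+1}\le\Gamma\omega_{l+1}<\omega_l,$$

a contradiction.

Assign to each failing run the pair of classes of $v_t$ and $s_j$. Two runs with the same pair would have ratios $v_t/s_j$ within a factor $\Gamma^2$ of each other. By (I.4), the ratios of different runs differ by a factor of at least $2\Gamma^2$. So at most $d^2$ runs fail, and some run supplies the probe required in (b). ∎

## Appendix II: The Policy Frontier

Here the policy variables may range over any polytope. Given a rational linear map from $z$ to a vector of impact variables, the *attainable set* is the image of $S_{k-1}$.

**Theorem 3.** *Fix $k\ge3$. The attainable set of a narrow or wide $k$-level program has short height, and membership in it is in $\Sigma_{k-1}$. It is closed for a narrow three-level program.*

*Conversely, fix a language in $\Sigma_{k-1}$. Let $W\subseteq[0,1]^p$ have height $K$, and suppose its rational points are the $\zeta$ for which $(\sigma,\zeta)$ is in the language. From $\sigma$, $K$ and one rational point $\zeta^*\in W$, one can construct in polynomial time a wide $k$-level program with attainable set $W$. The program can be narrow if $k\ge4$ or $W$ is closed.*

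*Proof.* The first part follows from the proof of Theorem 1. The set $S_{k-1}$ has short height and membership in $\Pi_{k-2}$, and it is compact in the narrow three-level case.

For the converse, let a *certificate* $Y$ consist of rational points $\zeta_0,\dots,\zeta_p$ of polynomial size and a witness that their barycenter is in $W$. It is *valid* if the witness is correct and no integer affine form of height $K$ is positive at one of the points and negative at another. Validity is in $\Pi_{k-2}$.

For a valid certificate, every strictly positive convex combination of the points lies in the cell of the barycenter, hence in $W$. Every point of $W$ arises in this way: apply Carathéodory's theorem to the closure of its cell, repeating vertices if necessary.

Take $(Y,\lambda)$ as the policy vector. Define $F(Y,\lambda)=\sum\lambda_l\zeta_l$ if $Y$ is a valid 0-1 certificate, $\lambda>0$ and $\sum\lambda_l=1$. Elsewhere on the cube put $F=\zeta^*$. This map has short height and image $W$, and can be evaluated in polynomial time with a $\Sigma_{k-2}$ oracle. The vector form of Theorem 2 settles every case except narrow programs with $k=3$.

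In that case $W$ is closed. Restrict $\lambda$ to the closed simplex. Let the circuit $D(Y',\eta)$ be 1 exactly when $\eta$ refutes the validity of $Y'$, and run it at scale 1. Level 2 chooses $(Y',\eta)=\gamma(\xi_2)$ to maximize

$$D(Y',\eta)-2\|Y-Y'\|_1-4\operatorname{fr}(Y',\eta),$$

which level 1 evaluates by P2. The first two terms are 3-Lipschitz, so all maximizers are vertices. Passive variables, as in Step 6, form the impact $(1-D)\sum\lambda_l\zeta_l(Y')+D\zeta^*$.

If $D=1$ at an optimum, the impact is $\zeta^*$. If $D=0$, then $Y'$ has no refutation, so the impact lies in the closure of $W$, which is $W$. Finally, if $Y$ is a valid certificate, every optimum has $Y'=Y$ and $D=0$. Hence every point of $W$ is attained. ∎
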